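# THE EXACT ASYMPTOTIC ERROR OF DIFFERENTIALLY PRIVATE PCA FOR VERTICALLY PARTITIONED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider differentially private rank-$k$ principal component analysis when the $n$ attributes of a dataset are held by mutually distrustful clients. The protocol SPCA achieves error $O(k\sqrt{n\log(1/\delta)}/\epsilon)$ by emulating a curator who adds Gaussian noise to the covariance matrix. We show that this curator can be beaten, and we determine by how much. Let $\sigma$ be the noise level of the scalar Gaussian mechanism at the required privacy. For $k=o(n)$, the curator's worst-case error is at least $(1-o(1))\sigma k\sqrt n$. We give a protocol without a trusted party whose error is at most $(1/4+o(1))\sigma k\sqrt n$ on every dataset, and we prove that no mechanism, even a centralized one, improves the constant $1/4$. The result holds for fixed $\epsilon$ and all sufficiently small $\delta\ge e^{-o(n)}$, and also under Rényi differential privacy.

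## 1 INTRODUCTION

In vertical federated learning (FL), several clients hold different attributes of the same individuals. Secure multiparty computation (MPC) lets them evaluate a joint statistic, and differential privacy (DP) limits what that statistic reveals. The paper *Differentially Private Principal Component Analysis for Vertically Partitioned Data* combines the two tools in a protocol called SPCA. Its main result (Lemmas 2 and 3 there) is that SPCA is private against the server and the clients and loses $O(k\sqrt{n\log(1/\delta)}/\epsilon)$ of the optimal variance.

That paper treats the centralized algorithm of Dwork et al. (2014) as the best performance available. Here we ask what the best performance actually is.

**Related works.** Dwork et al. (2014) proved that Gaussian perturbation of the covariance is worst-case optimal up to logarithmic factors. Sharper rates are known under assumptions on eigengaps (Mangoubi & Vishnoi, 2022), coherence (d'Orsi & Novikov, 2025), or the data distribution (Cai et al., 2024; Düngler & Sanyal, 2026). In vertical FL, Bao et al. (2025) extend the Skellam approach to polynomial statistics, and Zare Moayedi et al. (2026) study covariance estimation without MPC.

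The closest work on exact constants is by Yun & Dudeja (2025). They compute the limiting utility and privacy loss of the exponential mechanism for fixed $k$, on a given sequence of datasets with an eigengap. We require privacy and utility on all datasets and optimize over all mechanisms. To our knowledge, the resulting constant was unknown even for $k=1$.

Several ingredients come from earlier work. Privacy of Gaussian sketches with data-dependent covariance originates with Blocki et al. (2012). Oversampling and then solving a smaller eigenproblem is standard in numerical linear algebra (Halko et al., 2011). Noise generation inside MPC goes back to Dwork et al. (2006), and Gaussian limits of privacy losses are studied by Dong et al. (2022). Our lower bound uses a tracing statistic in the spirit of Dwork et al. (2014). Its final comparison of Gaussian scale mixtures is related to the optimality result of Wei et al. (2026) for additive noise.

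**Our contribution.** We propose FS-PCA (filtered-sketch PCA) and prove three results.

1. FS-PCA has error at most $(1/4+o(1))\sigma k\sqrt n$, with no assumption on the spectrum. This is a factor of four below the baseline that SPCA emulates.
2. Every private mechanism has worst-case error at least $(1/4-o(1))\sigma k\sqrt n$.
3. Near a spectrum with $k$ spikes of height $g=\Theta(\sigma\sqrt n)$, the optimal error per component is $g/(1+4g^2/(\sigma^2n))$. FS-PCA attains it without knowing $g$.

Section 4.1 gives the precise statements.

## 2 PRELIMINARIES

### 2.1 PRINCIPAL COMPONENT ANALYSIS (PCA)

A dataset $D\in\mathbb R^{m\times n}$ has rows of Euclidean norm at most one. We do not impose centering, which is not preserved when a row is added. Let $C=D^TD$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For $V\in\mathbb R^{n\times k}$ with orthonormal columns, put
$$err=\sum_{i\le k}\lambda_i-\|DV\|_F^2=\sum_{i\le k}\big(\lambda_i-\lambda_i(V^TCV)\big).$$

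We write $\|\cdot\|$ for the Euclidean or operator norm. A *standard symmetric Gaussian* matrix is $W=(G+G^T)/2$, where $G$ has independent $\mathcal N(0,1)$ entries. Thus $\langle W,H\rangle\sim\mathcal N(0,\|H\|_F^2)$ for symmetric $H$.

Each of the following holds with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001):

- $\|W\|\le\sqrt{2n}+t$ in dimension $n$.
- The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$.

By Anderson's inequality, the second upper bound also holds for independent centered Gaussian rows with covariances at most $I$.

### 2.2 DIFFERENTIAL PRIVACY (DP)

A mechanism is $(\epsilon,\delta)$-DP if its output laws $\mathsf P,\mathsf Q$ on neighboring datasets satisfy $\mathsf P(E)\le e^\epsilon\mathsf Q(E)+\delta$ for all events $E$. It is $(\alpha,\tau)$-Rényi DP (RDP), for $\alpha>1$, if $D_\alpha(\mathsf P\|\mathsf Q)\le\tau$.

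Both inequalities are preserved by post-processing, mixtures and weak limits. Under adaptive composition, $\epsilon$, $\delta$ and $\tau$ add. RDP implies $(\tau+\log(1/\delta)/(\alpha-1),\delta)$-DP (Mironov, 2017).

For $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$, the Rényi divergence is $\alpha\mu^2/2$. The least valid $\delta$ is (Balle & Wang, 2018)
$$\delta_\epsilon(\mu)=\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu),$$
where $\Phi$ is the normal distribution function. Since $\delta_\epsilon'(\mu)=\Phi'(\epsilon/\mu-\mu/2)$, this function is strictly increasing, and it is convex on $[0,\sqrt{2\epsilon}]$.

**Definition 1** (noise multiplier). *The multiplier $\sigma$ of $(\epsilon,\delta)$-DP is defined by $\delta_\epsilon(1/\sigma)=\delta$. The multiplier of $(\alpha,\tau)$-RDP is $\sigma=\sqrt{\alpha/(2\tau)}$.*

### 2.3 SECURE MULTIPARTY COMPUTATION (MPC)

Like SPCA, we use the BGW protocol (Ben-Or et al., 1988). Over secure channels, $N\ge3$ clients can evaluate a randomized Boolean circuit at cost polynomial in $N$ and the circuit size. The view of any semi-honest coalition of fewer than $N/2$ clients can be simulated perfectly from its inputs and outputs.

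## 3 PROBLEM DEFINITION AND CHALLENGES

### 3.1 PRINCIPAL COMPONENT ANALYSIS IN VERTICAL FEDERATED LEARNING

The columns of $D$ are divided among $N\ge3$ clients, and a server must output $V$. All parties are semi-honest. An arbitrary upper bound $\bar m$ on $m$ is public, and it affects only the cost of the protocol.

### 3.2 PRIVACY REQUIREMENTS

We use the two levels of privacy introduced with SPCA. *Server-observed* privacy protects the addition or removal of a row. *Client-observed* privacy protects the replacement of a row outside the observer's own columns. For the latter, the observer may consist of the server and any coalition of fewer than $N/2$ clients.

We treat three regimes.

| Regime | Server-observed guarantee, with multiplier $\sigma$ | Client-observed guarantee |
|---|---|---|
| A | fixed $(\epsilon,\delta)$ | any fixed $(\epsilon',\delta')$ with multiplier at most $\sigma/2$ |
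| B | fixed $\epsilon$, with $\delta\to0$ | $(2\epsilon,\delta)$ |
| C | fixed $(\alpha,\tau)$-RDP | $(\alpha,4\tau)$-RDP |

In regime B put $L=\log(1/\delta)$, so that $\sigma\sim\sqrt{2L}/\epsilon$. Otherwise put $L=1$. Throughout,
$$k'=k+\lceil L\rceil=o(n).$$
All asymptotic estimates are uniform in the dataset.

### 3.3 BASELINE SOLUTIONS AND CHALLENGES

**Baseline in the centralized setting.** The baseline adds independent $\mathcal N(0,\nu^2)$ noise to the upper triangle of $C$ and returns the top $k$ eigenvectors. The record $e_1$ changes one entry by one, so privacy requires $\nu\ge\sigma$. SPCA converges to this baseline as its discretization is refined. Adding $\sigma W$ instead lowers the off-diagonal noise to $\nu=\sigma/\sqrt2$.

**Proposition 1.** *Let $E$ be symmetric, with independent centered Gaussian entries of variance $\nu^2$ above the diagonal and at most $2\nu^2$ on it. The top $k$ eigenvectors of $C+E$ have worst-case expected error at least $(1-o(1))\nu k\sqrt n$.*

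*Proof.* Fix a rank-$k$ projector $\Pi$. Let $F(g)$ be the expected sum of the top $k$ eigenvalues of $g\Pi+E$. For a standard Gaussian vector $\xi$, the Sudakov–Fernique inequality gives
$$\frac{F(\nu\sqrt n)}k\le\mathbb E\max_{\|v\|=1}\big(\nu\sqrt n\|\Pi v\|^2+2\nu\langle\xi,v\rangle\big)\le(2+o(1))\nu\sqrt n.$$
The last step uses $q+2\sqrt{1-q}\le2$ and $k=o(n)$.

Take $g=(1-\eta)\nu\sqrt n$ for fixed $\eta\in(0,1)$. By the semicircle law, $F(g)\ge F(0)\ge(2-o(1))\nu k\sqrt n$. If $P$ is the output projector on $C=g\Pi$, then
$$F(\nu\sqrt n)\ge F(g)+\eta\nu\sqrt n\,\mathbb E\operatorname{tr}(\Pi P).$$
Hence $\mathbb E\operatorname{tr}(\Pi P)=o(k)$, and the error is $(1-o(1))gk$. Let $\eta\to0$. $\square$

**Challenges.** One would like to perturb only the block of $C$ that couples the leading eigenvectors to the others. A record $x=(x_{\rm top},x_{\rm rest})$ changes that block by $\|x_{\rm top}\|\|x_{\rm rest}\|\le1/2$. However, the location of the block is private. Without an eigengap, it is not even a continuous function of the data.

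## 4 OUR SOLUTION AND ANALYSIS

**Idea.** We release sketches $f(C)G$, where the Gaussian matrix $G$ stays hidden. Each filter $f$ passes a narrow band of leading eigenvalues. Below the leading part of the spectrum, it decays like the inverse distance to that band. Almost all of the privacy loss then comes from the coupling block, although that block is never identified. The sketches span only $o(n)$ dimensions, so PCA within their span adds negligible error.

**Parameters.** Fix $\eta\in(0,1)$ and a large constant $\Lambda$, chosen in the privacy proof. Put
$$\bar\sigma=(1+\eta)\sigma,\qquad u=\bar\sigma\sqrt n/4,\qquad r=\lfloor(n/k')^{1/5}\rfloor,$$
$$s_0=rk',\qquad K=r^3k',\qquad s=r^4k',\qquad\theta=4s/n,\qquad w^2=r^2k'/n.$$
Then $r\to\infty$ and $\theta\to0$. Let $t_h=3\eta+(h-1)\eta/2$. Let $J$ be the first index with $t_J\ge1+16\Lambda+64\Lambda^2/\eta$, and set $s_1=\dots=s_J=s$.

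**The filters.** The following functions are chosen to be $C^1$, piecewise elementary, and independent of $n$.

Let $\beta$ increase from $0$ on $(-\infty,0]$ to $\pi/2$ on $[\eta/2,\infty)$. Define
$$\phi_h(y)=\sin\beta(y-t_h)\cos\beta(y-t_{h+1})\quad(h<J),\qquad\phi_J(y)=\sin\beta(y-t_J).$$
Then $\sum_h\phi_h^2\le1$, with equality for $y\ge4\eta$. Each $\phi_h$ vanishes for $y\le t_h$. If $h<J$, it also vanishes for $y\ge t_h+\eta$.

Choose a constant $\Psi>1/\eta$ with $8\sum_h\operatorname{Lip}(\phi_h)^2\le\eta\Psi^2$. Choose positive functions $\psi_h$ such that
$$\psi_h(y)=\frac1{t_h-y}\ \ (y\le\eta),\qquad\psi_h(y)\ge\frac1{t_h-y}\ \ (y\le2\eta),\qquad\psi_h(y)=\Psi\ \ (y\ge2\eta).$$
Finally, choose a $1$-Lipschitz $\chi\ge0$ that vanishes on $[-\eta,\infty)$ and satisfies $\chi(y)\ge-y-2\eta$. The filters are
$$f_0=(1+\chi/w)^{-1},\qquad f_h=\sqrt{\phi_h^2+\theta\psi_h^2}\quad(1\le h\le J).$$

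**The algorithm.** Each release is computed inside BGW with fresh hidden randomness.

---
**Algorithm 1: FS-PCA**

1. Release $z=\lambda_K+\mathcal N(0,\Lambda^2\sigma^2)$ and $\hat C=C+\Lambda\sigma W$.
2. Put $X=(C-zI)/u$. For $h=0,\dots,J$, release $B_h=f_h(X)G_h$, where $G_h$ is an $n\times s_h$ standard Gaussian matrix.
3. The server announces an orthonormal basis $S$ for the span of the top $K$ eigenvectors of $\hat C$ and all columns of $B_0,\dots,B_J$.
4. Release $S^TCS+\Lambda\sigma W'$, with $W'$ standard symmetric Gaussian.

**Output:** $\tilde V=SQ$, where $Q$ holds the top $k$ eigenvectors of the last release.

---

**Discretization and overheads.** Appendix A.3 gives a finite-precision implementation of polynomial cost. Its secure computation is heavier than SPCA's because it evaluates matrix functions. As in SPCA, the server's own linear algebra is treated as exact.

### 4.1 ANALYSIS

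We state privacy first and utility second. The proofs are in the Appendix.

**Lemma 1.** *In each regime, for sufficiently large $\Lambda$ and then sufficiently large $n$, Algorithm 1 satisfies both guarantees of Section 3.2.*

For $g\ge0$, define
$$R(g)=\frac{g}{1+4g^2/(\sigma^2n)}.$$
This function is $1$-Lipschitz. Its maximum is $\sigma\sqrt n/4$, attained at $g=\sigma\sqrt n/2$.

**Lemma 2.** *On every dataset, with probability $1-o(1)$, simultaneously for all $i\le k$,*
$$\lambda_i-\lambda_i(\tilde V^TC\tilde V)\le\max_{j>k}R(\lambda_i-\lambda_j)+5\eta\sigma\sqrt n.\tag{1}$$
*For large $n$, the same bound holds in expectation. In particular, $\mathbb E\,err\le(1/4+5\eta)\sigma k\sqrt n$.*

Let $\mathcal D(g,\eta)$ consist of the datasets, of any size, with $\|C-bI-g\Pi\|\le\eta\sigma\sqrt n$ for some $b\ge0$ and some rank-$k$ projector $\Pi$.

**Lemma 3.** *Fix $c,\eta>0$ and let $g=c\sigma\sqrt n/2$. In regime A, assume $c\ge1$ and $\epsilon\sigma^2\ge2$. Every mechanism with the server-observed guarantee, including a centralized one, satisfies*
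$$\sup_{D\in\mathcal D(g,\eta)}\mathbb E\,err\ge k\big(R(g)-(2\eta+o(1))\sigma\sqrt n\big).$$

On the same class, Lemma 2 gives the upper bound $k(R(g)+7\eta\sigma\sqrt n)$. Taking $c=1$ and letting $\eta\to0$ proves the main result.

**Theorem 1.** *Suppose $k'=o(n)$, and in regime A suppose $\epsilon\sigma^2\ge2$. Then*
$$\inf_{\mathcal M\ \mathrm{private}}\ \sup_D\ \mathbb E\,err=\Big(\frac14+o(1)\Big)\sigma k\sqrt n.$$
*FS-PCA attains the upper bound on vertically partitioned data, with both levels of privacy. In regime B, the optimal error is therefore*
$$(1+o(1))\,\frac{k}{\epsilon}\sqrt{\frac{n\log(1/\delta)}8}.$$

For each $\epsilon$, the condition $\epsilon\sigma^2\ge2$ holds once $\delta$ is small enough. The upper bound does not need it.

## 5 COMPARISON WITH THE BASELINES

The table lists the limiting worst-case error divided by $\sigma k\sqrt n$.

| Mechanism | Constant | Source |
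|---|---|---|
| Centralized baseline emulated by SPCA | at least $1$ | Proposition 1 |
| The same baseline with noise $\sigma W$ | at least $1/\sqrt2$ | Proposition 1 |
| FS-PCA | $1/4$ | Lemma 2 |
| Any private mechanism | at least $1/4$ | Lemma 3 |

Under RDP, the first baseline needs at least sixteen times the budget $\tau$ to match FS-PCA. These comparisons are asymptotic. We ran no experiments, and our parameter choices require a very large ratio $n/k'$.

## 6 CONCLUSION

We determined the leading term of the minimax error of private PCA and attained it in vertical FL without a trusted party. The constant for $k$ proportional to $n$ remains open. Our hard datasets contain many records, and we have not determined how few would suffice.

# A APPENDIX

Implicit constants may depend on fixed quantities such as $\eta,\Lambda,J,\Psi,c$ and $\epsilon$.

## A.1 PRIVACY ANALYSIS FOR FS-PCA

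We use two facts from matrix analysis (Bhatia, 2007, Chapters 5 and 6).

First, for a $C^1$ function $v$, the derivative of $v(X)$ in direction $H$ has entries $H_{ab}\,(v(y_a)-v(y_b))/(y_a-y_b)$ in an eigenbasis of $X$. Here $y_a$ are the eigenvalues of $X$, and quotients at equal arguments are read as limits.

Second, every $C^1$ path of positive definite matrices satisfies
$$\|\log(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})\|_F\le\int_0^1\|\Sigma_t^{-1/2}\dot\Sigma_t\Sigma_t^{-1/2}\|_F\,dt.\tag{2}$$

*Proof of Lemma 1.* Fix any $z$. The sketches together form a centered Gaussian vector. Its covariance $\Sigma$ is block diagonal, with $s_h$ copies of $f_h(X)^2$. Along the path $C+txx^T$, with $\|x\|\le1$, the first fact gives
$$\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F^2=\sum_{a,b}x_a^2x_b^2\sum_{h=0}^J\frac{s_h}{2u^2}\,d_h(y_a,y_b).\tag{3}$$
Here coordinates refer to the current eigenbasis, and
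$$d_h(y,y')=\frac1{(y-y')^2}\left(\frac{f_h(y)}{f_h(y')}-\frac{f_h(y')}{f_h(y)}\right)^2.$$

**Bounding (3).** The quantity $d_h$ is unchanged if $f_h$ is rescaled or replaced by its reciprocal. On any interval, it is at most $4\operatorname{Lip}(f_h)^2/\inf f_h^2$. Applying this to $1/f_0$ gives $d_0\le4/w^2$. So $h=0$ contributes at most $32/(r\bar\sigma^2)$.

For $h\ge1$ we have $s_h/(2u^2)=2\theta/\bar\sigma^2$. Up to symmetry, the following cases cover all pairs.

*Case 1: $y,y'\ge2\eta$.* On this interval, $f_h\ge\sqrt\theta\,\Psi$ and $\operatorname{Lip}(f_h)\le\operatorname{Lip}(\phi_h)$. The choice of $\Psi$ gives $2\theta\sum_{h\ge1}d_h\le\eta$.

*Case 2: $y,y'\le3\eta$.* Here $f_h=\sqrt\theta\,\psi_h$. The function $1/\psi_h$ is Lipschitz and bounded away from zero. Hence $2\theta\sum_{h\ge1}d_h=O(\theta)$.

*Case 3: $y>3\eta$ and $y'<2\eta$.* We have $f_h(y')/f_h(y)=O(1)$ and
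$$\frac{f_h(y)^2}{f_h(y')^2}\le\Big(\frac{\phi_h(y)^2}\theta+\Psi^2\Big)(t_h-y')^2.$$
If $\phi_h(y)\ne0$, then $t_h-y'\le y-y'$. In any case $t_h-y'=O(y-y')$, since $y-y'\ge\eta$. Therefore $d_h\le\phi_h(y)^2/\theta+O(1)$, and $2\theta\sum_{h\ge1}d_h\le2+O(\theta)$.

The ordered pairs in Case 3 have total weight
$$2\Big(\sum_{y_a>3\eta}x_a^2\Big)\Big(\sum_{y_b<2\eta}x_b^2\Big)\le\frac12.$$
Thus, for large $n$, (3) is at most
$$\mu^2:=\frac{1+2\eta}{(1+\eta)^2\sigma^2}.$$
Note that $\mu\sigma$ is a constant smaller than one.

**The privacy loss.** For two neighboring datasets, a common linear map turns the two sketch laws into $\mathcal N(0,I)$ and $\mathcal N(0,\operatorname{diag}(e^{-\ell_a}))$. By (2), $\frac12\sum_a\ell_a^2\le\mu^2$. Every $\ell_a$ is repeated at least $s_0$ times, so $\max_a|\ell_a|\le\mu\sqrt{2/s_0}$.

Under the first law, the log-likelihood ratio is
$$\Xi=\frac12\sum_a\big((e^{\ell_a}-1)\xi_a^2-\ell_a\big),$$
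with independent standard normals $\xi_a$. If $\alpha\max_a|\ell_a|\to0$, direct integration gives
$$D_\alpha=-\frac12\sum_a\left(\ell_a+\frac{\log(1-(\alpha-1)(e^{\ell_a}-1))}{\alpha-1}\right)\le(1+o(1))\frac{\alpha\mu^2}2.\tag{4}$$

The other three releases are Gaussian mechanisms with sensitivity at most one and noise level $\Lambda\sigma$. For $z$, this follows from Weyl's inequality.

*Regime C.* By (4), the total cost is at most $\frac\alpha2\big((1+o(1))\mu^2+3/(\Lambda\sigma)^2\big)$. For large $\Lambda$, this is below $\alpha/(2\sigma^2)$ by a constant factor.

*Regime B.* Take $\alpha=1+2L/\epsilon$. Since $s_0\ge rL$, we have $\alpha\max_a|\ell_a|=O(r^{-1/2})$, so the same estimate applies. Both $\alpha/(2\sigma^2)$ and $\log(2/\delta)/(\alpha-1)$ tend to $\epsilon/2$. We obtain $(\epsilon-\Omega(1),\delta/2)$-DP.

*Regime A.* Take any sequence of neighboring pairs and values of $z$. Pass to a subsequence with $\frac12\sum_a\ell_a^2\to v^2\le\mu^2$. By Lyapunov's theorem, or Chebyshev's inequality if $v=0$, we have $\Xi\Rightarrow\mathcal N(v^2/2,v^2)$.

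The least valid $\delta$ at a fixed level $\epsilon_0$ is $\mathbb E(1-e^{\epsilon_0-\Xi})_+$. It is therefore at most $\delta_{\epsilon_0}(\mu)+o(1)$, uniformly. Since $\mu<1/\sigma$, some $\epsilon_0<\epsilon$ satisfies $\delta_{\epsilon_0}(\mu)<\delta$. For large $\Lambda$, the other releases use less than half of the remaining budget.

**Clients.** Replacing a row concatenates two of the paths above. This doubles $\mu$ and at most doubles the other sensitivities. The same arguments give the client guarantees for the released transcript, with $\alpha=1+L/\epsilon$ in regime B. A coalition's view is simulated from that transcript and its own unchanged inputs. $\square$

## A.2 UTILITY ANALYSIS FOR FS-PCA

*Proof of Lemma 2.* Work in an eigenbasis of $C$, so that $X=\operatorname{diag}(y_1,\dots,y_n)$. Put $\hat y_i=\lambda_i(S^TXS)$ and $\rho=\|\hat C-C\|$. With probability $1-o(1)$,
$$|y_K|\le\eta,\qquad\rho\le8\Lambda u.$$
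Condition on a first release with these properties.

If an $n\times i$ matrix $V$ has columns in the span of $S$ and $V^T(X-tI)V\succ0$, then $\hat y_i\ge t$ by the Courant–Fischer principle. We treat three ranges of $y_i$.

**Low range: $y_i\le4\eta$.** Let $V$ be the first $k$ columns of $B_0$, and let $t=-3\eta$.

For $j\le K$, we have $f_0(y_j)=1$ and $y_j-t\ge2\eta$. If $d=t-y_j>0$, then
$$d\,f_0(y_j)^2\le\frac{dw^2}{(d+\eta)^2}\le\frac{w^2}{4\eta}.$$
The singular value bounds and $w^2n=K/r$ give, with probability $1-o(1)$,
$$V^T(X-tI)V\succeq\big((2\eta-o(1))K-O(K/r)\big)I\succeq\eta KI.$$
Hence $y_i-\hat y_i\le7\eta$ throughout this range.

**Middle range: $4\eta<y_i\le t_J$.** Put
$$\Delta=\eta+\max_{j>k}\frac{4(y_i-y_j)}{4+(y_i-y_j)^2}\le2,\qquad t=y_i-\eta-\Delta.$$
Let $\Gamma_h$ be the first $i$ rows of $G_h$, and let $E_h=\operatorname{diag}(\phi_h(y_1),\dots,\phi_h(y_i))$. Then $\sum_hE_h^2=I$. Moreover, $E_h\ne0$ implies $t_h\ge y_i-\eta$. Define
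$$V=\frac1s\sum_{h=1}^JB_h\Gamma_h^TE_h.$$

Since $k=o(s)$, with probability $1-o(1)$ we have $\|\Gamma_h\Gamma_h^T/s-I\|=o(1)$ for all $h$ and all $i\le k$. Also $f_h=\phi_h+o(1)$ uniformly. So the first $i$ rows of $V$ form a matrix $I+o(1)$. They contribute at least $(\Delta+\eta-o(1))I$ to $V^T(X-tI)V$.

Given the $\Gamma_h$, the remaining rows are independent centered Gaussian vectors. Only rows with $y_j<t$ contribute negatively. For such a row, $\phi_h(y_j)=0$ whenever $E_h\ne0$. After multiplication by $\sqrt{t-y_j}$, the row therefore has covariance at most
$$(1+o(1))\,\frac{4(t-y_j)}n\max_{h:E_h\ne0}\psi_h(y_j)^2\;I.\tag{5}$$

For $j\le K$, we have $y_j\ge-\eta$, so (5) is $O(1/n)I$. The matrix of these weighted rows has squared norm $O(K/n)=o(1)$.

For $j>K$, we have $y_j\le\eta$. Put $g=y_i-\eta-y_j>\Delta$. Then $\psi_h(y_j)\le1/g$ for the indices $h$ in (5), and $t-y_j=g-\Delta$. The function $4g/(4+g^2)$ is $1$-Lipschitz, so $\Delta\ge4g/(4+g^2)$. Equivalently,
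$$4(g-\Delta)/g^2\le\Delta.$$
Thus (5) is at most $(1+o(1))(\Delta/n)I$. The matrix of these weighted rows has squared norm at most
$$(1+o(1))\frac\Delta n\big(\sqrt n+\sqrt k+\sqrt K\big)^2=\Delta+o(1).$$

These two norm bounds fail with probability $O(e^{-K/2})$, which permits a union bound over $i\le k$. It follows that $V^T(X-tI)V\succeq(\eta/2)I$. Hence $y_i-\hat y_i\le\Delta+\eta$.

**High range: $y_i>t_J$.** Split the space into the top-$K$ eigenspace of $\hat C$ and its complement. Let $C_1,C_2$ be the diagonal blocks of $C$. The off-diagonal block has norm at most $\rho$, and $C_2\preceq(\lambda_K+2\rho)I$. By the arithmetic–geometric mean inequality,
$$C\preceq\operatorname{diag}\Big(C_1+\eta uI,\ C_2+\frac{\rho^2}{\eta u}I\Big).$$
The choice of $t_J$ puts every eigenvalue of the second block below $\lambda_i$. Therefore $\lambda_i\le\lambda_i(C_1)+\eta u$, and so $y_i-\hat y_i\le\eta$.

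**Combining the ranges.** For $g\ge0$,
$$u\cdot\frac{4(g/u)}{4+(g/u)^2}\le(1+\eta)^2R(g)\le R(g)+\tfrac34\eta\sigma\sqrt n.$$
Also $7\eta u\le\frac72\eta\sigma\sqrt n$. By Weyl's inequality, Step 4 loses at most $2\Lambda\sigma\|W'\|$ in each eigenvalue. Since $S$ has $O(n/r)$ columns, this loss is $o(\sigma\sqrt n)$ in probability and in expectation. This proves (1), with slack.

For every outcome, $S$ contains the top $K$ eigenvectors of $\hat C$. The left side of (1) is thus at most $2\Lambda\sigma(\|W\|+\|W'\|)$. By Cauchy–Schwarz, the exceptional event contributes $o(\sigma\sqrt n)$ to its expectation. $\square$

## A.3 FINITE-PRECISION IMPLEMENTATION

The clients first round their entries toward zero on a grid of width $1/\operatorname{poly}(n,\bar m)$. This preserves the row bound and the neighboring relations. It changes $C$ by at most one in norm.

Next, clip each ideal release to a polynomially large range and round it to an inverse-polynomial grid. With probability $\gamma=1/(n\bar m)$, replace it by a uniform element of the resulting finite set $\Omega$. These operations are post-processing. Appendix A.1 applies to every value of $z$ and $S$, so privacy is unaffected.

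Utility is preserved as well. Rounding adds negligible terms to $z$, $\rho$ and the last noise matrix. The two quadratic-form certificates in Appendix A.2 have margins bounded away from zero. With high probability, all matrices in them have polynomially bounded norms, so a fine enough grid preserves the certificates. Clipping or replacement occurs with probability $O(\gamma)$ and costs at most $\bar m$.

A circuit can sample each clipped and rounded release to total variation distance $\gamma/(n|\Omega|)$ with polynomial size, for the following reasons.

- Gaussian variables and backward-stable symmetric eigendecompositions can be computed to $p$ bits in time polynomial in $p$ and the input size.
- The filters have polynomially bounded Lipschitz constants, and $\|f(X)-f(X')\|_F\le\operatorname{Lip}(f)\|X-X'\|_F$.
- Each released coordinate is Gaussian with at least inverse-polynomial variance. An error of $2^{-p}$ changes its rounding with probability at most $2^{-p}\operatorname{poly}(n,\bar m)$.
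- The quantity $\log|\Omega|$ is polynomial.

After the uniform replacement, each output probability is within a factor $1\pm O(1/n)$ of its ideal value. The slack in Appendix A.1 absorbs this factor in all three regimes. BGW evaluates the circuits, with each random bit formed as the XOR of one bit from every client.

## A.4 THE LOWER BOUND

We identify the output with a rank-$k$ projector $P$. The first step reduces an arbitrary mechanism to one that sees only a matrix.

**Lemma 4.** *Fix $n$ and a private mechanism $\mathcal M$. There are laws $\overline{\mathcal M}(H)$, continuous in the symmetric matrix $H$, with two properties.*

1. *For $\|x\|\le1$, the laws $\overline{\mathcal M}(H)$ and $\overline{\mathcal M}(H-xx^T)$ satisfy the privacy inequality of $\mathcal M$ in both directions.*
2. *Each $\overline{\mathcal M}(H)$ is a weak limit of mixtures of laws $\mathcal M(D)$ with $\|D^TD-bI-H\|\le1$ for some $b\ge0$.*

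*Proof.* Extend $\mathcal M$ to arbitrary rows by replacing a row $x$ of norm above one with $\lceil\|x\|^2\rceil$ copies of $x/\sqrt{\lceil\|x\|^2\rceil}$. This preserves the covariance. Also shuffle the rows before applying $\mathcal M$.

For a large integer $b$, draw $m$ uniformly from the integers in $[b,b+\sqrt b]$. Draw $E$ uniformly from the Frobenius unit ball of symmetric matrices. With $G$ an $m\times n$ standard Gaussian matrix, put
$$Y=G(G^TG)^{-1/2}(bI+H+E)^{1/2}.$$
Let $\mathcal M_b(H)$ be the law of $\mathcal M(Y)$. The smoothing by $E$ makes these laws equicontinuous in $H$, in total variation. By compactness and a diagonal argument, a subsequence converges weakly for every $H$. Its limit $\overline{\mathcal M}$ has property 2.

Let $\xi$ be the first row of $Y$, and let $Y_-$ be the remaining rows. Fix a ball $\mathcal U$ inside the unit ball. Given $\xi\in\mathcal U$, the laws of $\mathcal M(Y)$ and $\mathcal M(Y_-)$ satisfy the privacy inequality. We identify their limits.

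The matrix $(G^TG)^{-1/2}(bI+H+E)^{1/2}$ tends to $I$ in probability. Hence the fraction of rows in $\mathcal U$ tends to a positive constant. By exchangeability, conditioning on $\xi\in\mathcal U$ weights the output law by that fraction. The first conditional law therefore tends to $\overline{\mathcal M}(H)$.

Given $(m,E,\xi)$, the matrix $Y_-$ is invariant under left rotations and has covariance $bI+H-\xi\xi^T+E$. These two properties determine its law. The row $\xi$ is a linear image of the first $n$ coordinates of a uniform point on the sphere in $\mathbb R^m$. By Scheffé's lemma, it tends to $\mathcal N(0,I)$ in total variation, uniformly in $(m,E)$. The laws of $m-1$ and $m$ also differ by $o(1)$.

The second conditional law therefore tends to an average of $\overline{\mathcal M}(H-\xi\xi^T)$ over $\xi\in\mathcal U$. Shrinking $\mathcal U$ to $x$ gives property 1. $\square$

*Proof of Lemma 3.* Draw a Haar orthogonal matrix. Let $\Pi$ project onto its first $k$ columns, and let $a$ and $\zeta$ be its first and last columns. For independent standard symmetric Gaussian matrices $W_1,W$, put
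$$H=g\Pi+\nu_1\Pi W_1\Pi+\nu_2W,\qquad\nu_1=\sigma(n/k')^{1/4},\qquad\nu_2=\eta\sigma/2.$$

Let $x=(a+\zeta)/\sqrt2$. In the *null experiment*, $P\sim\overline{\mathcal M}(H)$. In the *alternative*, $P\sim\overline{\mathcal M}(H+pxx^T)$ for a fixed integer $p\ge1$. In both experiments define
$$q=a^TPa,\qquad\rho=\|(I-\Pi)Pa\|,\qquad Z=\sqrt n\,\zeta^TPa.$$
Since $P$ is a projector, $\rho^2\le q(1-q)$.

It suffices to prove that, under the null,
$$\liminf\mathbb E(1-q)\ge\frac1{1+c^2}.\tag{6}$$
Indeed, $\|H-g\Pi\|+1\le\eta\sigma\sqrt n$ with probability $1-o(1)$. On that event, all datasets in Lemma 4(2) belong to $\mathcal D(g,\eta)$ and satisfy
$$err\ge g(k-\operatorname{tr}\Pi P)-2k\eta\sigma\sqrt n.$$
Finally, $\mathbb E\operatorname{tr}\Pi P=k\,\mathbb Eq$ and $g/(1+c^2)=R(g)$.

**Adding records acts as a rotation.** Let $O$ rotate $a$ toward $\zeta$ through the angle $\vartheta=p/(2g)$, fixing the orthogonal complement of their span. Put
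$$(\Pi',a',\zeta',W_1')=(O\Pi O^T,\ Oa,\ O\zeta,\ OW_1O^T).$$
This tuple has the same law as $(\Pi,a,\zeta,W_1)$, because the operation multiplies the Haar matrix on the right by a fixed rotation.

In Frobenius norm, $g(\Pi'-\Pi)=\frac p2(a\zeta^T+\zeta a^T)+O(1/g)$. Hence
$$H+pxx^T=g\Pi'+\nu_1\Pi'W_1'\Pi'+\nu_2W+\tfrac p2\zeta'\zeta'^T+\tfrac p2a'a'^T+\mathcal R,\tag{7}$$
where $\mathcal R$ does not depend on $W$ and
$$\|\mathcal R\|_F=O\big((1+\nu_1\|\Pi W_1\Pi\|)/g\big).$$
This is $o(1)$ with probability $1-o(1)$, and with probability $1-O(\delta^2)$ in regime B.

Regard $\mathcal R$ as a shift of $\nu_2W$, and then $\frac p2a'a'^T$ as a shift of $\nu_1\Pi'W_1'\Pi'$. Both shifts have standardized size $o(1/\sigma)$. Deleting them gives the *reduced alternative*. In primed variables, its density with respect to the null is
$$\mathcal L=\exp\Big(\frac{p\,\zeta^TW\zeta}{2\nu_2}-\frac{p^2}{8\nu_2^2}\Big),\qquad\mathbb E\mathcal L^2=O(1).$$

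Let $q',\rho',Z'$ be the statistics computed from the primed variables. Then $q=q'+O(\vartheta)$, $\rho=\rho'+O(\vartheta)$, and
$$Z=Z'\cos2\vartheta+\frac{\sqrt n}2\,(q'-\zeta'^TP\zeta')\sin2\vartheta,\qquad\sqrt n\,\vartheta=\frac p{c\sigma}.\tag{8}$$

Under the null, given $(\Pi,a,W_1,W,P)$, the vector $\zeta$ is uniform on the unit sphere of $\ker\Pi$. In particular, $\mathbb E\,\zeta^TP\zeta\le k/(n-k)\to0$.

**Regimes A and C.** Take $p=1$. The alternative and the reduced alternative differ by $o(1)$ in total variation. Pass to a subsequence that attains the lower limit in (6) and along which $(q,\rho)$ converges in law under the null.

The matrix $T=(I-\Pi)W(I-\Pi)/n$ satisfies $\|T\|\to0$, $\operatorname{tr}T\to0$ and $\|T\|_F^2\to1/2$ in probability. Represent $\zeta$ as a normalized Gaussian vector $\xi$, and use
$$\mathbb E\,e^{\mathrm it\xi^TT\xi+\mathrm i\langle v,\xi\rangle}=\det(I-2\mathrm itT)^{-1/2}\exp\big(-\tfrac12v^T(I-2\mathrm itT)^{-1}v\big).$$
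This shows that, under the null,
$$(q,\rho,Z,\zeta^TW\zeta)\Rightarrow(q,\rho,\rho N_1,N_2),$$
where $N_1,N_2$ are standard normals, independent of each other and of $(q,\rho)$.

The density $\mathcal L$ is uniformly integrable and depends only on the last coordinate. So in the alternative, $(q',\rho',Z')$ has the null limit, and $\zeta'^TP\zeta'\to0$ in probability. By (8), the two limit laws of $(q,\rho,Z)$ are
$$(q,\rho,\rho N_1)\qquad\text{and}\qquad\big(q,\rho,\rho N_1+q/(c\sigma)\big).$$

These laws satisfy the privacy inequality. Put $\omega=\sqrt{q/(1-q)}\in[0,\infty]$, so that $1-q=1/(1+\omega^2)$. Given $(q,\rho)$, the two laws differ by a Gaussian shift of standardized size at least $\omega/(c\sigma)$.

In regime C, it follows that
$$\mathbb E\exp\Big(\frac{\alpha(\alpha-1)\omega^2}{2c^2\sigma^2}\Big)\le\exp\Big(\frac{\alpha(\alpha-1)}{2\sigma^2}\Big).$$
Jensen's inequality gives $\mathbb E\omega^2\le c^2$. A second application gives (6).

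In regime A, we get $\mathbb E\,\delta_\epsilon(\omega/(c\sigma))\le\delta_\epsilon(1/\sigma)$. Since $\epsilon\sigma^2\ge2$, the function $\delta_\epsilon$ is convex on $[0,2/\sigma]$. Therefore $\mathbb E\min(\omega,2c)\le c$. For $c\ge1$,
$$\frac1{1+\omega^2}\ge\frac1{1+c^2}-\frac{2c\,(\min(\omega,2c)-c)}{(1+c^2)^2}.$$
For $\omega\ge2c$, this holds because the right side is nonpositive. Otherwise the difference between the two sides equals
$$\frac{(\omega-c)^2(2c\omega+c^2-1)}{(1+\omega^2)(1+c^2)^2}\ge0.$$
Taking expectations gives (6).

**Regime B.** Here we need relative estimates for rare events. If (6) fails, there are constants $q_0\in(c^2/(1+c^2),1)$ and $p_0>0$ with $\Pr_{\rm null}(q\ge q_0)\ge p_0$ along a subsequence. Choose $\gamma>0$ and $c_1$ such that
$$\frac{q_0-2\gamma}{\sqrt{q_0(1-q_0)}}>c_1,\qquad c_1\sqrt{1-\gamma}>c.$$
Put $t=\sqrt{2(1-\gamma)L}$ and $t'=t+pc_1/(c\sigma)$.

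Let $F(y)$ be the probability that $\sqrt n$ times a coordinate of a uniform unit vector in $\mathbb R^{n-k}$ exceeds $y$. This variable has density proportional to $(1-y^2/n)^{(n-k-3)/2}$. Since $L\to\infty$ and $L=o(n)$,
$$F(t)=\delta^{1-\gamma+o(1)},\qquad\frac{F(t')}{F(t)}\le e^{-(1-o(1))t(t'-t)}.\tag{9}$$

The event $\mathcal E=\{q\ge q_0,\ Z\le-t\rho\}$ has null probability at least $p_0F(t)$. In the alternative, suppose that $\mathcal E$ occurs and $\zeta'^TP\zeta'\le\gamma$. Since $t=o(\sqrt n)$, equation (8) gives, for large $n$,
$$Z'\le-t\rho'-\frac p{c\sigma}(q'-2\gamma).$$
Thus $\rho'>0$ and, by the choice of $c_1$, $Z'\le-t'\rho'$.

A Gaussian shift of standardized size $o(L^{-1/2})$ has likelihood ratio $1+o(1)$ outside an event of probability $O(\delta^2)$. Applying this to the two deleted terms of (7) gives
$$\Pr_{\rm alt}(\mathcal E)\le(1+o(1))\,\mathbb E_{\rm null}\Big[\mathcal L\big(\mathbf 1_{\rho>0,\,Z\le-t'\rho}+\mathbf 1_{\zeta^TP\zeta>\gamma}\big)\Big]+O(\delta^2).$$

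Each of the events
$$\zeta^TP\zeta>\gamma,\qquad\|W\|>2\sqrt n,\qquad|\operatorname{tr}(I-\Pi)W|>n,\qquad|Z|>4\sqrt L\,\rho$$
has null probability $O(\delta^4)$. By Cauchy–Schwarz, they contribute $O(\delta^2)$ to the expectation.

Outside the last three events, condition on $(\Pi,a,W_1,W,P,Z)$ with $\rho>0$. The remaining component of $\zeta$ has a uniform direction in a space of dimension $n-k-1$. As a function of that direction, $\zeta^TW\zeta$ is $O(\sqrt n)$-Lipschitz and has mean $O(1+L/\sqrt n)$. By concentration on the sphere, its fluctuations are sub-Gaussian with parameter $O(1)$.

Since $\nu_2=\Theta(\sqrt L)$, the conditional mean of $\mathcal L$ is at most $1+o(1)$. Consequently,
$$\Pr_{\rm alt}(\mathcal E)\le(1+o(1))F(t')+O(\delta^2).$$

Applying Lemma 4(1) $p$ times now yields
$$p_0F(t)\le e^{p\epsilon}(1+o(1))F(t')+O(\delta).$$
Divide by $F(t)$ and use (9). In the limit,
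$$p_0\le\exp\Big(p\epsilon\big(1-c_1\sqrt{1-\gamma}/c\big)\Big).$$
This is false for a sufficiently large fixed $p$. Hence (6) holds. $\square$
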